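\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}\def\ZZ{\mathbb{Z}}\def\FF{\mathbb{F}}
\def\cX{\mathcal{X}}\def\cH{\mathcal{H}}\def\cP{\mathcal{P}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{The Critical Exponent $1/6$ for Nonlinear Filtering\\ of a Pollution Profile with Log-H\"older Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A river is polluted by Poisson releases at one point, and a bounded functional of the concentration profile is observed in Gaussian noise. We ask how regular this functional must be for the filter to behave well over a long time. On the scale of moduli of continuity $(\log 1/r)^{-p}$, with constants at most linear in the total mass, the threshold is $p=1/6$. For $p>1/6$ and almost every source location, the signal-filter pair has a unique invariant measure. If moreover the river is initially clean, the filter computed from a rounded consistent estimator approximates the optimal filter in time average. For $p=1/6$ and any given source, we construct a functional for which both statements fail. For this functional no procedure approximates the optimal filter uniformly over two intensities at distance of order $k^{-1/2}$, where $k$ is the number of observations.
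\end{abstract}

\section{Introduction}

We study the pollution model of Kallianpur and Xiong \cite{KX}, in the form used by Liang, Xiong and Zhao \cite{LXZ}. Unit amounts of a chemical enter the river $[0,1]$ at a point $\beta$, at the times $T$ of a Poisson process of intensity $\lambda$. The concentration is
\begin{equation}\label{signal}
U_t=S_tU_0+\sum_{0<T\le t}S_{t-T}\delta_\beta .
\end{equation}
Here $S_t$ is the semigroup on measures dual to the one generated by $a\partial_x^2+b\partial_x-\alpha$ with Neumann conditions, where $a,\alpha>0$ and $b\in\RR$. The parameter $\theta=(\beta,\lambda)$ lies in $\Theta=(0,1)\times(0,\bar\lambda]$. The state space $\cX$ consists of the finite measures on $[0,1]$. We write $|u|$ for the total mass and $d$ for the bounded Lipschitz distance.

Observations are made at equally spaced times, and we take the spacing as the unit of time:
\begin{equation}\label{obs}
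Y_j=H(U_j)+\varepsilon_j,\qquad j=1,2,\dots
\end{equation}
Here $H\in C_b(\cX)$, and the $\varepsilon_j$ are independent standard normal variables, independent of the signal. Let $P_\theta$ be the one-step kernel of the signal. The filter with parameter $\theta$ is defined by
\begin{equation}\label{filter}
\langle\Pi_j,\phi\rangle=
\frac{\langle \Pi_{j-1}P_\theta,\ \phi\, e^{Y_jH-H^2/2}\rangle}
{\langle \Pi_{j-1}P_\theta,\ e^{Y_jH-H^2/2}\rangle}.
\end{equation}
The signal-filter pair $(U_j,\Pi_j)$ is a Markov chain on $\cX\times\cP(\cX)$. The symbols $\EE_\theta$ and $\Pi^\theta_j$ always refer to an initially clean river, that is, to $U_0=0$ with $\Pi_0$ the point mass at the zero measure. Thus $\Pi_j^\theta$ is the optimal filter under $\EE_\theta$.

For $H(u)=h(\langle u,\phi_0\rangle)$, Theorem 3.2 of \cite{LXZ} asserts that the pair has a unique invariant measure. Theorem 3.7 there asserts that replacing $\theta$ by its consistent estimator causes an error which vanishes in time average. No modulus of continuity appears in these statements, so one might expect them to hold for every $H\in C_b(\cX)$. Our aim is to find out how far they extend. Put $\omega(r)=1/\log(e+1/r)$ and $\omega(0)=0$. Let $\cH_p$ be the class of bounded $H$ such that, for some $C$,
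\[
|H(u)-H(v)|\le C(1+|u|+|v|)\,\omega(d(u,v))^p,\qquad u,v\in\cX .
\]
Theorems \ref{stable} and \ref{plugin} show that both conclusions hold on $\cH_p$ when $p>1/6$. They assume condition \eqref{dioph} on the source, which holds for almost every $\beta$. The second also assumes a clean start and a rounded estimator. The main result, Theorem \ref{main}, shows that both conclusions fail on $\cH_{1/6}$. For every $\theta_0=(\beta_0,\lambda_0)$ it gives $H\in\cH_{1/6}$ and $\phi\in C_b(\cX)$ such that, with $\theta_k=(\beta_0,\lambda_0(1-k^{-1/2}))$,
\begin{equation}\label{minimax}
\liminf_{k\to\infty}\ \inf_{X_1,\dots,X_k}\ \max_{\theta\in\{\theta_0,\theta_k\}}
\EE_\theta\,\frac1k\sum_{j=1}^k\big|X_j-\langle\Pi^\theta_j,\phi\rangle\big|^2>0 .
\end{equation}
The infimum is over all measurable functions of $Y_1,\dots,Y_k$. This $H$ is built from the whole profile, so it does not contradict the two statements of \cite{LXZ} for their particular sensors.

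The long-time behaviour of filters has been studied mainly through ergodic properties of the signal. Van Handel \cite{vH09} proved stability for signals that converge in total variation and are observed nondegenerately. This is the route taken in \cite{LXZ}, but its hypothesis fails for \eqref{signal}; see Remark \ref{TV}. Tong and van Handel \cite{TvH} replaced total variation convergence by an asymptotic coupling with square-summable discrepancies. Driving two solutions by the same releases gives exponential convergence, and square summability then requires $p>1/2$. In the negative direction, van Handel \cite{vH12} obtained a filter with several invariant measures from a random walk in random scenery. Rebeschini and van Handel \cite{RvH} obtained an unstable filter with infinitely many observations at each time. Our example has a stable linear equation as its signal and one scalar observation at each time. For a hidden Ornstein--Uhlenbeck process, Kutoyants \cite{Ku} gave minimax bounds for filtering with an unknown parameter, and there the risk tends to zero.

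The value $1/6$ comes from a cubic law. In time $t$ there are about $\lambda t$ releases, whose timing can control a comparable number of modes, and the last of these modes decays at a rate of order $t^2$. Accordingly, we prove that two solutions can be coupled at distance $e^{-ct^3}$, and that precision $e^{-Ct^3}$ suffices to read a typical history of length $t$ from the profile. At these distances $\omega^{2p}$ is of order $t^{-6p}$, which is summable exactly when $p>1/6$.

Several ideas are borrowed. The coupling combines the moment method for the heat equation \cite{FR,Do} with perturbation of jump times \cite{CP}; see \cite{NR} for coupling by controllability in finite-dimensional Poisson-driven equations. Like \cite{vH12,RvH}, our example makes a hidden symmetry, of the kind found in Blackwell's noiseless example, resistant to noise. It is also guided by the square-summability threshold for $g$-measures \cite{JO,BHS} and by the renewal structure of Hofbauer's example \cite{Ho}.

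Section 2 proves the two estimates behind the cubic law. Section 3 treats $p>1/6$, and Section 4 constructs the example. Positive constants $c,C$ may change from line to line.

\section{Release times}

Let $b_0=b/(2a)$, $\psi_0=1$, $\mu_0=\alpha$, and for $j\ge1$ let
\[
\psi_j(x)=e^{-b_0x}\Big(\cos j\pi x+\frac{b_0}{j\pi}\sin j\pi x\Big),
\qquad \mu_j=\alpha+a(b_0^2+\pi^2j^2).
\]
Then $\langle S_tu,\psi_j\rangle=e^{-\mu_jt}\langle u,\psi_j\rangle$. The $\psi_j$ are uniformly bounded and form an orthogonal basis of $L^2(e^{2b_0x}dx)$, with norms bounded below. Hence
\begin{equation}\label{modes}
|\langle u-v,\psi_j\rangle|\le C(j+1)\,d(u,v),\qquad
d(u,v)\le C\sum_{j\ge0}|\langle u-v,\psi_j\rangle| .
\end{equation}
Since $|S_tu|=e^{-\alpha t}|u|$, the signal has a unique invariant law $F$. It is obtained by running the releases from time $-\infty$.

A \emph{configuration} is a counting measure $n$ on $[0,\infty)$ with $\int e^{-\alpha s}n(ds)<\infty$. Its points are the ages of past releases, and its profile is $u_n=\int S_s\delta_\beta\,n(ds)$. The first lemma recovers the ages from the profile. Only one of the two configurations has to be sparse.

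\begin{lemma}\label{recover}
For every $\beta\in(0,1)$ there is a constant $C$ with the following property. Let $m\ge1$ be an integer, $\tau\ge1$, $0<\eta\le1$, $0\le t\le\tau-\eta$ and $x\ge Cm^2$. Suppose that $n[0,\tau)\le m$ and that $n$ has no point in $(t-\eta,t+\eta)$. Then, for every configuration $n'$, with $W=|u_n|+|u_{n'}|$,
\[
\big|n'[0,t]-n[0,t]\big|\le\Big(\frac{Ce^t}{\eta}\Big)^{2m+1}
\Big(e^{Cx\tau}d(u_n,u_{n'})+We^{\alpha\tau-x(\tau-t-\eta)}\Big).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the restriction of $n'-n$ to $[0,\tau)$, and let $f(z)=\int e^{-zs}\nu(ds)$. We have $|\cos j\pi\beta|+|\cos(j+1)\pi\beta|\ge\sin\pi\beta$. So one of any two consecutive large indices satisfies $|\psi_j(\beta)|\ge c$. For such an index, \eqref{modes} gives
\[
|f(\mu_j)|\le Cj\,d(u_n,u_{n'})+We^{-(\mu_j-\alpha)\tau}.
\]
Take the first $2m+2$ such indices with $\mu_j\ge x$. Their eigenvalues lie in $[x,Cx]$ and are at least $2m$ apart.

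The measure $\nu$ has at most $m$ negative atoms. By Descartes' rule of signs for exponential sums, $f'$ vanishes identically or has at most $2m$ real zeros. Thus $f$ is monotone between two consecutive chosen eigenvalues. If $z$ is the smaller one, then
\[
|f(z+l)|\le\delta:=C\sqrt x\,d(u_n,u_{n'})+We^{-(z-\alpha)\tau},\qquad l=0,\dots,2m .
\]
Write $y=e^{-s}$, and let $\|q\|$ be the sum of the absolute values of the coefficients of a polynomial $q$. We have shown that
\begin{equation}\label{test}
\Big|\int y^zq(y)\,d\nu\Big|\le\delta\|q\|\qquad\text{if }\deg q\le2m .
\end{equation}

Let $P(y)=\prod(y-e^{-s})^2$, the product being over the points of $n$ in $[0,\tau)$. Let $\Gamma_\pm$ be the circles with diameters $[e^{-t\pm\eta/2},3]$. They enclose the same roots of $P$, and they are at distance at least $\kappa=e^{-t}\eta/6$ from all its roots. The Hermite interpolation polynomial
\[
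q(y)=\frac1{2\pi i}\oint_{\Gamma_\pm}\frac{P(\zeta)-P(y)}{(\zeta-y)P(\zeta)}\,\zeta^{-z}\,d\zeta
\]
is therefore the same for both circles. Put $B=2e^{z(t+\eta)}\kappa^{-2m-1}$. Then $\|q\|\le C^mB$ and $\|P\|\le4^m$. Apply Cauchy's formula on $\Gamma_-$ when $y\ge e^{-t}$, and on $\Gamma_+$ when $y<e^{-t}$. In each case $y$ is at distance at least $\kappa$ from the circle, so
\[
\big|y^zq(y)-1_{\{y\ge e^{-t}\}}\big|\le By^zP(y),\qquad 0<y\le1 .
\]
Since $P$ vanishes at the points of $n$ in $[0,\tau)$, we have $\int y^zP\,d|\nu|=\int y^zP\,d\nu$. Now \eqref{test} gives $|\nu[0,t]|\le\delta(\|q\|+B\|P\|)\le C^mB\delta$, and the lemma follows.
\end{proof}

\begin{remark}\label{TV}
Letting $x\to\infty$ shows that $n\mapsto u_n$ is injective. In the stationary regime $U_j$ therefore determines $U_0$, whose law has no atoms. Hence $\PP(U_j\in\cdot\,|U_0)$ is almost surely singular with respect to $F$, for every $j$. In particular the total variation convergence (3.4) of \cite{LXZ} does not hold. We use no theorem of that paper.
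\end{remark}

We next show that small shifts of the release times can cancel a difference of initial states at the cubic rate. Assume that, for some $C_0$,
\begin{equation}\label{dioph}
|\psi_j(\beta)|\ge e^{-C_0j^3}\qquad\text{for all }j\ge1 .
\end{equation}
Each $\psi_j$ has finitely many zeros, and $\{|\psi_j|<j^{-2}\}$ has measure $O(j^{-2})$. By the Borel--Cantelli lemma, \eqref{dioph} holds for almost every $\beta$.

\begin{theorem}\label{coupling}
Assume \eqref{dioph}. There is $c>0$ such that, for all $u,v\in\cX$ and $\epsilon>0$, the solutions $U,U'$ started at $u,v$ can be coupled so that
\[
\PP\big(d(U_t,U'_t)\le e^{-ct^3}\text{ for all large integers }t\big)\ge1-\epsilon .
\]
\end{theorem}

\begin{proof}
Constants $C$ may depend on $u,v$, but not on the integers $i_*,m$ below. Put $w_j=\langle u-v,\psi_j\rangle/\psi_j(\beta)$, so that $|w_j|\le Ce^{C_0j^3}$.

\emph{Step 1. The releases to be moved.} Fix large integers $Q\le i_*$. Call $i$ suitable if $(i,i+\frac12)$ contains exactly one release. Let $i_0$ be the first suitable $i\ge i_*$, and let $i_k$ be the first suitable $i>i_{k-1}+Q$. Let $T_k$ be the release in $J_k=(i_k,i_k+\frac12)$. Given $(i_k)$ and all other releases, the $T_k$ are independent and uniform on the $J_k$. Also $i_k/k$ tends almost surely to a finite constant which does not depend on $i_*$.

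Set $T_{-1}=\mu_{-1}=0$. Let $\Lambda$ be the continuous function with $\Lambda(0)=0$ and slope $(\mu_{k-1}+\mu_k)/2$ on $(T_{k-1},T_k)$. Put $\Phi_j(t)=\mu_jt-\Lambda(t)$. The slope of $\Phi_j$ is at least $c(j+1)$ before $T_j$ and at most $-c(j+1)$ after $T_j$. Since $T_k-T_{k-1}\ge Q$,
\[
\mathsf A_{jk}:=e^{\Phi_j(T_k)-\Phi_j(T_j)}\le e^{-cQ|j-k|},\qquad
\Phi_j(T_j)\ge cQj^3,\qquad \Lambda(T_k)\ge\tfrac12\alpha i_*+ck^3,
\]
with $c$ independent of $Q$. Choose $Q$ so that $cQ\ge C_0$ and $\sum_{k\ne j}\mathsf A_{jk}\le\frac12$ for all $j$.

\emph{Step 2. Cancelling $m$ modes.} On the box $\prod_{k<m}J_k$ define $E_j(T)=\sum_{k<m}e^{\mu_jT_k}$ for $j<m$. Then
\[
(DE)_{jk}=\mu_je^{\Phi_j(T_j)}\,\mathsf A_{jk}\,e^{\Lambda(T_k)} .
\]
The inverse of $\mathsf A=(\mathsf A_{jk})_{j,k<m}$ has norm at most $2$ on $\ell^\infty$. Therefore the differential equation $DE(T)\dot T=(w_j)_{j<m}$ is well defined on the box, and
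\begin{equation}\label{speed}
|\dot T_k|\le Ce^{-\Lambda(T_k)}\le\delta_k:=Ce^{-\alpha i_*/2-ck^3}.
\end{equation}
Let $\Omega$ be the set where each $T_k$, $k<m$, is farther than $\delta_k$ from the ends of $J_k$. Its probability is at least $1-4\sum\delta_k$. The time-one map $T\mapsto T'$ of the flow is defined and injective on $\Omega$, and $E(T')=E(T)+(w_j)_{j<m}$. Its Jacobian is thus $\det DE(T)/\det DE(T')$. Moreover
\[
\big|\partial_{T_k}\log|\det DE|\big|=\Big|\sum_{j<m}\mu_j\mathsf A_{jk}(\mathsf A^{-1})_{kj}\Big|\le C(k+1)^2 .
\]
So the Jacobian is at least $e^{-\epsilon'}$, where $\epsilon'=C\sum(k+1)^2\delta_k$.

Restrict the uniform law to $\Omega$, multiply it by $e^{-\epsilon'}$, and take its image under $T\mapsto(T,T')$. Both marginals are dominated by the uniform law, so this measure can be completed to a coupling of two uniform laws. For large $i_*$, the two vectors are related by the flow with probability at least $1-\epsilon$, for every $m$. Let all other releases of $U$ and $U'$ coincide.

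\emph{Step 3. The remaining difference.} Let $1\le t\le m$ be an integer and $N=N(t)=\#\{k:i_k<t\}$. Throughout the flow, $T_k\le t-\frac12$ for $k<N$ and $T_k>t$ for $k\ge N$. When $T'$ is given by the flow, $\langle U'_t-U_t,\psi_j\rangle$ is the integral along the flow of
\begin{equation}\label{rate}
\psi_j(\beta)e^{-\mu_jt}\Big(\sum_{k<N}\mu_je^{\mu_jT_k}\dot T_k-w_j\Big).
\end{equation}
By \eqref{speed}, $e^{\mu_jT_k}|\dot T_k|\le Ce^{\Phi_j(T_k)}$. If $j<N$, the bracket equals $-\sum_{N\le k<m}\mu_je^{\mu_jT_k}\dot T_k$, and $\Phi_j$ decreases after $t$. So \eqref{rate} is at most $C\mu_je^{-\Lambda(t)}$ in absolute value. If $j\ge N$, then $\Phi_j$ increases before $t$, and the bound is $C\mu_je^{-\Lambda(t)-cj}+Ce^{-\mu_jt}$. Summing over $j$ and using \eqref{modes} and $t\ge N$, we obtain
\begin{equation}\label{cubic}
d(U_t,U_t')\le Ce^{-cN(t)^3}.
\end{equation}

\emph{Step 4. The limit $m\to\infty$.} The laws of $((i_k),(T_k-i_k),(T_k'-i_k))$ are tight on $\NN^\NN\times[0,\frac12]^\NN\times[0,\frac12]^\NN$. For each $t$, \eqref{cubic} defines a closed subset of this space. Under a weak limit, \eqref{cubic} therefore holds for all $t$ simultaneously with probability at least $1-\epsilon$. Add the other releases, common to both solutions, according to their conditional law given $(i_k)$. Both release processes are then Poisson. Since $N(t)/t$ has a positive constant limit, the theorem follows.
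\end{proof}

\section{Stochastic filtering}

The pair always has an invariant measure. Indeed, in the two-sided stationary model, $\PP(U_j\in\cdot\,|Y_i,\ i\le j)$ is a stationary adapted solution of \eqref{filter}. In the next theorem $\theta$ is fixed, $\PP^\nu$ is the law of the model with $U_0\sim\nu$, and $\Pi_j[\nu]$ is the solution of \eqref{filter} started at $\nu$.

The passage from a square-summable coupling to stability, through an auxiliary noisy observation, is due to Tong and van Handel \cite{TvH}. We include a short proof for our setting, based on the classical entropy argument that identifies past and future tail fields \cite{RS}.

\begin{theorem}\label{stable}
Assume \eqref{dioph}, and let $H\in\cH_p$ with $p>1/6$. For all $\nu,\nu'\in\cP(\cX)$ and every bounded Lipschitz function $\phi$,
\begin{equation}\label{forget}
\langle\Pi_j[\nu]-\Pi_j[F],\phi\rangle\to0\qquad\text{in $\PP^{\nu'}$-probability}.
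\end{equation}
Consequently the signal-filter pair has exactly one invariant probability measure.
\end{theorem}

\begin{proof}
We may assume $\frac14\le\phi\le\frac34$. Given the signal and the observations, let the $Z_j$ be independent Bernoulli variables with means $\phi(U_j)$. Almost surely $|U_j|=O(\log j)$. Since $6p>1$, on the event of Theorem \ref{coupling} we have
\[
\sum_j\big(|H(U_j)-H(U'_j)|^2+|\phi(U_j)-\phi(U'_j)|^2\big)<\infty .
\]
By Kakutani's theorem, the laws of $(Y_j,Z_j)_{j\ge1}$ given the two signal paths are then equivalent. So a null set for the initial state $v$ has probability at most $\epsilon$ for the initial state $u$, for every $\epsilon$. It follows that the laws of $(Y_j,Z_j)_{j\ge1}$ under all the $\PP^\nu$ are equivalent.

Work now in the two-sided stationary model. We claim that, up to null sets,
\begin{equation}\label{tail}
\bigcap_j\sigma(Y_{\ge1},Z_{\ge j})=\sigma(Y_{\ge1}).
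\end{equation}
Let $\mathcal Y=\sigma(Y_i,\ i\in\ZZ)$ and $\mathcal T=\bigcap_j(\mathcal Y\vee\sigma(Z_{\ge j}))$. For any shift-invariant $\sigma$-field $\mathcal G$, the chain rule for Shannon entropy gives
\[
\Ent(Z_0|Z_{<0},\mathcal G)=\lim_m\frac1m\Ent(Z_1,\dots,Z_m|\mathcal G)=\Ent(Z_0|Z_{>0},\mathcal G).
\]
The right side is the same for $\mathcal G=\mathcal Y$ and $\mathcal G=\mathcal T$. Hence so is $\Ent(Z_1,\dots,Z_m|Z_{\le0},\mathcal G)$, which is $m$ times the left side. Thus $\mathcal T$ is conditionally independent of $Z_{\ge1}$ given $\mathcal Y\vee\sigma(Z_{\le0})$. As $\mathcal T\subset\mathcal Y\vee\sigma(Z_{\ge1})$, this forces $\mathcal T\subset\mathcal Y\vee\sigma(Z_{\le0})$.

The indicator of an event on the left of \eqref{tail} can therefore be written in two ways:
\[
g_1(Y_{\ge1},Z_{\ge1})=g_2(Y_{\le0},Z_{\le0},Y_{\ge1})\qquad\text{a.s.}
\]
Given $(Y_{\le0},Z_{\le0})$, the future has its law under some $\PP^\nu$, which is equivalent to its law under $\PP^F$. Fixing a typical past, we see that $g_1$ is almost surely a function of $Y_{\ge1}$. This proves \eqref{tail}.

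Let $D=d\PP^\nu/d\PP^F$ on $\sigma(Y_{\ge1},Z_{\ge1})$, and let $D_j=\EE^F[D|Y_1,\dots,Y_j]$. By Bayes' formula,
\[
D_j\langle\Pi_j[\nu]-\Pi_j[F],\phi\rangle=\EE^F[(D-D_j)Z_j\,|\,Y_1,\dots,Y_j].
\]
Hence
\[
\EE^\nu\big|\langle\Pi_j[\nu]-\Pi_j[F],\phi\rangle\big|
\le\EE^F\big|\EE^F[D|Y_{\ge1},Z_{\ge j}]-D_j\big| .
\]
This tends to zero by \eqref{tail} and martingale convergence. Equivalence of the laws gives \eqref{forget}.

Finally, start the pair from any invariant measure. Then $U_0\sim F$. Condition on $(U_0,\Pi_0)$ and apply \eqref{forget} with $\nu=\Pi_0$ and $\nu'=\delta_{U_0}$. For bounded Lipschitz $\phi_1,\dots,\phi_m$, the law of $(U_0,(\langle\Pi_0,\phi_i\rangle)_{i\le m})$ is then the limit of the laws of $(U_j,(\langle\Pi_j[F],\phi_i\rangle)_{i\le m})$ under $\PP^F$. These limits determine the invariant measure.
\end{proof}

The next theorem uses the occupation measure method of Budhiraja and Kushner \cite{BK}, as does \cite{LXZ}. We let the true parameter move with $k$, and the estimator may use all the data. The condition on $\Theta_k$ holds if the estimator is rounded to a grid of mesh $1/k$.

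\begin{theorem}\label{plugin}
Let $H\in C_b(\cX)$, and suppose that the pair has a unique invariant probability measure at $\theta_0$. Let $\theta_k\to\theta_0$. Let $\hat\theta_k$ take values in a deterministic finite set $\Theta_k\subset\Theta$ with $\log|\Theta_k|=o(k)$, and suppose that $\hat\theta_k\to\theta_0$ in probability under $\theta_k$. Then, for an initially clean river and all $\phi\in C_b(\cX)$,
\begin{equation}\label{approx}
\EE_{\theta_k}\frac1k\sum_{j=1}^k\big|\langle\Pi_j^{\hat\theta_k}-\Pi_j^{\theta_k},\phi\rangle\big|^2\to0 .
\end{equation}
\end{theorem}

\begin{proof}
For fixed $\vartheta$, the triple $\Xi_j^\vartheta=(U_j,\Pi_j^{\theta_k},\Pi_j^\vartheta)$ is a Markov chain under $\theta_k$. Its kernel $\mathcal K_{\theta_k,\vartheta}$ is weakly continuous, jointly in the state and the two parameters. Let $Q_k$ be the mean of the empirical measure of $\Xi_1^{\hat\theta_k},\dots,\Xi_k^{\hat\theta_k}$.

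We first prove tightness. Let $V(u)=e^{|u|}$. Then $P_\vartheta V\le CV^{e^{-\alpha}}$. The ratio of the likelihoods of any two states in \eqref{filter} is at most $e^{C(1+|Y_j|)}$. By Jensen's inequality,
\[
\log\langle\Pi_j^\vartheta,V\rangle\le e^{-\alpha}\log\langle\Pi_{j-1}^\vartheta,V\rangle+C(1+|Y_j|).
\]
So $\sup_\vartheta\log\langle\Pi_j^\vartheta,V\rangle$ has bounded mean, and so does $|U_j|$. The sets $\{|u|\le C\}$ and $\{\pi:\langle\pi,V\rangle\le C\}$ are compact. Hence $(Q_k)$ is tight.

For bounded continuous $g$, Azuma's inequality and a union bound give
\[
\EE_{\theta_k}\max_{\vartheta\in\Theta_k}\Big|\frac1k\sum_{j=1}^k
\big(g(\Xi^\vartheta_{j+1})-\mathcal K_{\theta_k,\vartheta}\,g(\Xi^\vartheta_j)\big)\Big|
\le C\sqrt{\frac{\log(2|\Theta_k|)}k}\to0 .
\]
Also $\mathcal K_{\theta,\vartheta}g\to\mathcal K_{\theta_0,\theta_0}g$ uniformly on compact sets as $\theta,\vartheta\to\theta_0$. Therefore every limit point of $(Q_k)$ is invariant for $\mathcal K_{\theta_0,\theta_0}$.

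Extend such a limit point to a stationary process $(U_j,Y_j,\Pi_j,\Pi'_j)_{j\in\ZZ}$. By uniqueness, both $(U,Y,\Pi)$ and $(U,Y,\Pi')$ have the law of the stationary process described at the start of this section. Thus $\Pi_0$ and $\Pi_0'$ are the same function of $Y_{\le0}$. Every limit point is carried by $\{\pi=\pi'\}$, which gives \eqref{approx}.
\end{proof}

\section{Lower bound}

Fix $\theta_0=(\beta_0,\lambda_0)\in\Theta$. In this section the source is $\beta_0$, the river is initially clean, and \eqref{dioph} is not assumed. We attach a symbol in $\{-1,0,1\}$ to each unit of time. The functional $H$ will reveal the whole sequence of symbols up to one common sign. At intensity $\lambda_0$ the two signs are equally likely, whereas a change of order $k^{-1/2}$ in the intensity favours one of them by time $k$.

Divide $[0,1)$ into consecutive half-open intervals $I_0,I_+,I_-$ with
\[
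|I_0|\ge\tfrac12,\qquad |I_+|=\tfrac12\lambda_0|I_-|^2>0 .
\]
For a finite configuration $n$ and an integer $l\ge0$, set
\[
\sigma_l(n)=\begin{cases}
+1&\text{if }n(l+I_+)=1\text{ and }n(l+I_-)=0,\\
-1&\text{if }n(l+I_+)=0\text{ and }n(l+I_-)=2,\\
0&\text{otherwise.}\end{cases}
\]
If $\sigma_l\ne0$, the points in $l+(I_+\cup I_-)$ are called \emph{active}. All other points are \emph{passive}. If $\sigma_l=\pm1$, let $h$ be the smallest distance from these active points to the ends of $l+I_\pm$, and define the \emph{margin}
\[
\varrho_l=\frac{2h}{|I_+|}\quad\text{if }\sigma_l=1,\qquad
\varrho_l=1-\Big(1-\frac{2h}{|I_-|}\Big)^2\quad\text{if }\sigma_l=-1 .
\]
For some $C_1\ge1$, the margin is a $C_1$-Lipschitz function of $h$, and $h\le\varrho_l\le C_1h$.

Let $n_i$ be the configuration of ages at time $i$, so that $U_i=u_{n_i}$. Put $\xi_i=\sigma_0(n_i)$ for $i\ge1$ and $\xi_i=0$ for $i\le0$. Then $\sigma_l(n_i)=\xi_{i-l}$. At intensity $\lambda$ the $\xi_i$, $i\ge1$, are independent and identically distributed, and
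\begin{equation}\label{odds}
\PP(\xi_i=-1)=\frac{\lambda}{\lambda_0}\,\PP(\xi_i=1)>0 .
\end{equation}
Given either nonzero value of $\xi_i$, the margin is uniform on $[0,1]$, and the passive points form an independent Poisson process in $I_0$. This gives the following property.
\begin{itemize}
\item[(S)] Given $\xi$, the time cells $(i-1,i]$ are independent. The joint law of the passive points and the margin of cell $i$ depends only on $|\xi_i|$.
\end{itemize}

The symbols are discontinuous functions of the profile, so we need a cutoff. Fix an integer $K\ge4$. For an integer $R\ge1$ put $M=KR$, and let $\mathcal E_R$ be the set of endpoints of the intervals $l+I_0$, $l+I_\pm$ with $l<R$. Let $\rho(n)$ be the minimum of the margins $\varrho_l$ with $l<R$, $\sigma_l\ne0$, and of the distances from the passive points to $\mathcal E_R$. Let $s^\circ(n)$ be the $M$th smallest passive point. Both quantities are $+\infty$ when undefined. Set
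\[
\chi_R(n)=\Big(\min\big\{1,\ e^M\rho(n),\ 4(s^\circ(n)-R)-1\big\}\Big)_+ .
\]
This is a function of the passive points and margins in $[0,R+\frac12)$ only.

\begin{lemma}\label{cutoff}
Let $f:\{-1,0,1\}^R\to[-1,1]$ and $\Psi=\chi_R\,f(\sigma_0,\dots,\sigma_{R-1})$. For all finite configurations $n,n'$, with $W=|u_n|+|u_{n'}|$,
\[
|\Psi(n)-\Psi(n')|\le C(1+W)\min\big\{1,\ R^3\omega(d(u_n,u_{n'}))\big\}^{1/2}.
\]
The constant depends on $K$, but not on $R$ or $f$.
\end{lemma}

\begin{proof}
We claim that, for a large constant $C_2$ and any $0<g\le1$, the conditions
\begin{equation}\label{close}
1/\omega(d(u_n,u_{n'}))\ge C_2R^3(1+W)g^{-2}
\end{equation}
and $\chi_R(n)\ge g$ imply that $\sigma_l(n')=\sigma_l(n)$ for $l<R$ and that $\chi_R(n')\ge\chi_R(n)-g$. This suffices. Indeed, under \eqref{close}, either both cutoffs are below $g$, or the claim applies to the configuration with the larger cutoff. In both cases $|\Psi(n)-\Psi(n')|\le2g$. It remains to take the infimum of the admissible $g$, or to use $|\Psi|\le1$ if there is none.

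To prove the claim, put
\[
\tau=\min\{s^\circ(n),R+\tfrac12\}>R+\tfrac14,\quad \tau'=\tau-\frac g8,\quad
m=M+2R,\quad \eta=\frac{ge^{-M}}{8C_1m}.
\]
Then $n[0,\tau)\le m$. Let $t\in[0,\tau']$ be at distance at least $\eta$ from the points of $n$. We have $\tau-t-\eta\ge g/16$, and the logarithm of the first factor in Lemma \ref{recover} is at most $CR^2/g$. Apply that lemma with $x=C_3R^2(1+W)g^{-2}$. For large $C_3$ the term containing $W$ contributes less than $\frac12$. For $C_2$ large compared with $C_3$, so does the other term, by \eqref{close}. Hence $n[0,t]=n'[0,t]$.

The excluded values of $t$ have measure at most $2m\eta$. List the points of $n,n'$ in increasing order as $s_i,s_i'$, and continue both lists by $+\infty$. The two counting functions differ between $s_i$ and $s_i'$, so
\[
|s_i\wedge\tau'-s_i'\wedge\tau'|\le2m\eta=\frac{ge^{-M}}{4C_1}\qquad\text{for all }i .
\]
Every point of $n$ is at distance at least $ge^{-M}/C_1$ from $\mathcal E_R$. Thus $n$ and $n'$ have the same counts in all the intervals $l+I_0$, $l+I_\pm$ with $l<R$, and their symbols agree.

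Points beyond $R+\frac1{16}$ do not affect $\min\{1,e^M\rho\}$, since $e^{-M}\le\frac1{16}$. The other points move by at most $2m\eta$. So $\min\{1,e^M\rho\}$ changes by at most $g/4$. Finally, $n'[0,\tau-g/4)\le n[0,\tau')$, and the two sides count the same number of active points. Therefore $s^\circ(n')\ge\tau-g/4$, which gives $4(s^\circ(n')-R)-1\ge\chi_R(n)-g$.
\end{proof}

We also need a code in which the last difference between two inputs remains visible for a long time. Its existence follows from the Gilbert--Varshamov counting argument.

\begin{lemma}\label{code}
For every $L\ge1$ there is a linear map $\mathsf c_L:\FF_4^L\to\FF_4^3$ with the following property. If $v\in\FF_4^\ZZ$ satisfies $v_0\ne0$ and $v_1=\dots=v_{L-1}=0$, then $\mathsf c_L(v_i,\dots,v_{i-L+1})\ne0$ for at least $L/2$ indices $i\in[0,L)$.
\end{lemma}

\begin{proof}
Choose independent uniform $g_0,\dots,g_{L-1}\in\FF_4^3$ as the columns of the map. The $i$th output is $v_0g_i+\sum_{l>i}v_{i-l}g_l$. The system is triangular, so the $L$ outputs are independent and uniform. More than half of them vanish with probability at most $2^L64^{-L/2}=4^{-L}$. There are only $3\cdot4^{L-1}$ choices of $(v_0,\dots,v_{-L+1})$, so some map works for all of them.
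\end{proof}

Let $x$ be a sequence in $\{-1,0,1\}$ which vanishes far to the left. Put $\zeta_i(x)=0$ if $x_i=0$, and $\zeta_i(x)=1$ if $x_i$ is the first nonzero term. Otherwise let $\zeta_i(x)$ be the product of $x_i$ and the preceding nonzero term. Then $\zeta(x)=\zeta(x')$ if and only if $x'=\pm x$. For $r\ge0$ set
\[
w_r=128^{-r},\qquad L_r=128^{2r},\qquad R_r=2KL_r .
\]
Put $\zeta^r_i(x)=*$ if $x_i\ne0$ and the $KL_r$ preceding terms vanish, and $\zeta_i^r(x)=\zeta_i(x)$ otherwise. Identify $\{-1,0,1,*\}$ with $\FF_4$, and $\FF_4^3$ with $\{0,\dots,63\}$. Define
\[
f_{r,i}(x)=\mathsf c_{L_r}\big(\zeta_i^r(x),\dots,\zeta^r_{i-L_r+1}(x)\big).
\]
This has the form $f_r(x_i,\dots,x_{i-R_r+1})$ for an even function $f_r$. For a constant $A>0$, set
\begin{equation}\label{defH}
H(u_n)=A\sum_{r\ge0}w_r\,\chi_{R_r}(n)\,f_r\big(\sigma_0(n),\dots,\sigma_{R_r-1}(n)\big),
\qquad \phi(u_n)=\chi_{R_0}(n)\,\sigma_0(n).
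\end{equation}

\begin{lemma}\label{regular}
The functions \eqref{defH} extend from the profiles of finite configurations to elements of $\cH_{1/6}$, with $|\phi|\le1$.
\end{lemma}

\begin{proof}
For $0<s\le1$, splitting the sum at $L_r=s^{-1/3}$ gives
\[
\sum_rL_r^{-1/2}\min\{1,L_r^3s\}^{1/2}\le Cs^{1/6}.
\]
By Lemma \ref{cutoff}, $H$ and $\phi$ satisfy the inequality defining $\cH_{1/6}$ on their domain. The function $\omega$ is increasing and $\omega(s)/s$ is decreasing, so $\omega(d)^{1/6}$ is a metric. As $H$ is bounded, $H(u)/(1+|u|)$ is Lipschitz for this metric. Extend it to a bounded Lipschitz function on $\cX$ by McShane's theorem, multiply by $1+|u|$, and truncate at $\pm\sup|H|$. The result lies in $\cH_{1/6}$. The same argument applies to $\phi$.
\end{proof}

The next theorem says that the observations determine all the symbols up to sign, with an error probability that does not grow with their number.

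\begin{theorem}\label{decode}
Let $\epsilon>0$. If $A$ is large enough, and then $K$ is large enough, the following holds for all $\lambda\in[\lambda_0/2,\lambda_0]$ and all $j\ge1$. At intensity $\lambda$, some function of $Y_1,\dots,Y_j$ equals $\pm(\xi_1,\dots,\xi_j)$ with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
Write $\xi=(\xi_1,\dots,\xi_j)$. Sequences $x\in\{-1,0,1\}^j$ are extended by zeros to the left, and $\|\cdot\|$ is the Euclidean norm of $\RR^j$. Constants $C$ do not depend on $A,K,j,\lambda$. Put $\chi_{r,i}=\chi_{R_r}(n_i)$ and $\bar\chi_{r,i}(x)=\EE[\chi_{r,i}|\xi=x]$, and let
\[
G_i(x)=\sum_rw_rf_{r,i}(x),\qquad \bar G_i(x)=\sum_rw_r\bar\chi_{r,i}(x)f_{r,i}(x).
\]
Both are even in $x$, by (S). We have $Y=A\bar G(\xi)+\mathbf e$, where
\[
\mathbf e_i=\varepsilon_i+A\sum_rw_r\big(\chi_{r,i}-\bar\chi_{r,i}(\xi)\big)f_{r,i}(\xi).
\]
The estimator is a minimizer of $\|Y-A\bar G(x)\|$.

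\emph{Step 1. The noise.} If $\chi_R(n_i)<1$, then either $n_i[0,R+1)\ge M$, or $n_i$ has a point within $e^{-M}$ of $\mathcal E_R$. Given $\xi$, the cells are independent, and each has density at most $C$ with respect to its Poisson law. The two events thus have conditional probabilities at most $C^{R+1}e^{-M}$ and $CRe^{-M}$. For large $K$,
\begin{equation}\label{rare}
\PP(\chi_{r,i}<1\,|\,\xi)\le e^{-KR_r/2}.
\end{equation}
Hence $\EE[\exp(KR_r(1-\chi_{r,i})^2/2)|\xi]\le2$. By the usual equivalence of sub-Gaussian conditions,
\[
\EE\big[e^{s(\chi_{r,i}-\bar\chi_{r,i})}\,\big|\,\xi\big]\le e^{Cs^2/(KR_r)},\qquad s\in\RR .
\]
For $i$ in one residue class modulo $R_r+1$, the $\chi_{r,i}$ are conditionally independent. H\"older's inequality over these classes gives
\[
\EE\Big[\exp\sum_it_i(\chi_{r,i}-\bar\chi_{r,i})\,\Big|\,\xi\Big]\le e^{C\|t\|^2/K},\qquad t\in\RR^j .
\]
Apply H\"older's inequality once more, over $r$, with weights proportional to $w_r$. For $K$ large in terms of $A$, we get
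\[
\EE\big[e^{\langle t,\mathbf e\rangle}\,\big|\,\xi\big]\le e^{(1/2+CA^2/K)\|t\|^2}\le e^{\|t\|^2}.
\]
By Chernoff's bound,
\begin{equation}\label{pair}
\PP\big(\|Y-A\bar G(x')\|\le\|Y-A\bar G(x)\|\ \big|\ \xi=x\big)
\le e^{-A^2\|\bar G(x)-\bar G(x')\|^2/16}.
\end{equation}

\emph{Step 2. Separation.} Let $x'\ne\pm x$. Let $i_1<\dots<i_N$ be the positions where $\zeta(x)$ and $\zeta(x')$ differ. Put $i_{N+1}=j+1$ and $\ell_s=i_{s+1}-i_s$. If $x_i\ne0$, let $z_i$ be the length of the run of zeros of $x$ in $[1,i)$ that immediately precedes $i$. If $x_i=0$, let $z_i=0$. Define
\[
\kappa_1(\ell)=\#\{r:2L_r-1\le\ell\}\ge1,\qquad \kappa_2(z)=\#\{r:KL_r\le z\}.
\]

Suppose that $KL_r>z_{i_s}$ and $2L_r-1\le\ell_s$. Then $\zeta^r(x)$ and $\zeta^r(x')$ differ at $i_s$. For otherwise both would equal $*$ there. As $\zeta_{i_s}(x)\ne\zeta_{i_s}(x')$, one of $x,x'$ has an earlier nonzero term. The $KL_r$ zeros preceding $i_s$ would therefore lie in $[1,i_s)$, contrary to $KL_r>z_{i_s}$.

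On $(i_s,i_{s+1})$ the sequences $x,x'$ have the same zeros, and $\zeta^r(x),\zeta^r(x')$ can differ only at the first nonzero term. So $[i_s,i_{s+1})$ contains an interval of length $L_r$ on which they differ exactly at the first position. By Lemma \ref{code}, $f_{r,i}(x)\ne f_{r,i}(x')$ for at least $L_r/2$ indices $i\in[i_s,i_{s+1})$.

For fixed $i$, let $r_0$ be the smallest $r$ with $f_{r,i}(x)\ne f_{r,i}(x')$, if there is one. Since $63\sum_{r>r_0}w_r<w_{r_0}/2$,
\[
|G_i(x)-G_i(x')|^2\ge\frac{w_{r_0}^2}4\ge\frac18\sum_rw_r^2\,1_{\{f_{r,i}(x)\ne f_{r,i}(x')\}}.
\]
As $w_r^2L_r=1$, we conclude that
\[
\|G(x)-G(x')\|^2\ge\frac1{16}\sum_{s=1}^N\big(\kappa_1(\ell_s)-\kappa_2(z_{i_s})\big).
\]
By \eqref{rare}, the $r$th term of $G_i-\bar G_i$ lies in $[0,63w_re^{-KR_r/2}]$. By (S), it takes the same value at $x$ and $x'$ unless some $i_s$ lies in $[i-R_r,i]$. Hence the values of $G-\bar G$ at $x$ and $x'$ are within distance $\delta_K\sqrt N$, where
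\[
\delta_K=63\sum_rw_r\sqrt{R_r+1}\,e^{-KR_r/2}\to0\qquad\text{as }K\to\infty .
\]
It follows that $\|\bar G(x)-\bar G(x')\|^2\ge\frac12\|G(x)-G(x')\|^2-N\delta_K^2$. Put $\gamma=e^{-A^2/512}$. For $K$ large in terms of $A$, the right side of \eqref{pair} is at most
\begin{equation}\label{weight}
\prod_{s=1}^N2\gamma^{\kappa_1(\ell_s)-\kappa_2(z_{i_s})}.
\end{equation}

\emph{Step 3. Summation.} Fix $i_1,\dots,i_N$ and average over $x=\xi$. Let $\pi_0<1$ be the maximum of $\PP(\xi_1=0)$ over the allowed $\lambda$. We have
\[
\gamma^{-\kappa_2(z_i)}\le1+\sum_{z\ge K}\gamma^{-\kappa_2(z)}1_{\{z_i=z\}}.
\]
Runs of zeros preceding distinct nonzero terms are disjoint. So prescribing positive values for several of the $z_{i_s}$ has probability at most $\pi_0$ raised to the sum of these values. Expanding the product gives
\[
\EE\prod_{s=1}^N\gamma^{-\kappa_2(z_{i_s})}\le\Big(1+\sum_{z\ge K}\gamma^{-\kappa_2(z)}\pi_0^z\Big)^N\le2^N
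\]
for $K$ large in terms of $A$, because $\kappa_2(z)\le1+\log z$.

Given $x$ and the positions, there are at most $2^N$ choices of $\zeta(x')$. The positions are determined by $\ell_1,\dots,\ell_N$. By \eqref{weight}, the probability of error is at most
\[
\sum_{N\ge1}\Big(8\sum_{\ell\ge1}\gamma^{\kappa_1(\ell)}\Big)^N
\le\sum_{N\ge1}\Big(16\sum_{r\ge1}(128^2\gamma)^r\Big)^N .
\]
The last expression depends only on $A$, and it tends to zero as $A\to\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For all $a,\alpha>0$, $b\in\RR$ and $\theta_0=(\beta_0,\lambda_0)\in\Theta$, there are $H\in\cH_{1/6}$ and $\phi\in C_b(\cX)$ with the following properties. In (i) and (ii) the river is initially clean and $\theta_k=(\beta_0,\lambda_0(1-k^{-1/2}))$.
\begin{itemize}
\item[(i)] The minimax lower bound \eqref{minimax} holds.
\item[(ii)] The filter computed with $\theta_k$ does not approximate the optimal filter at $\theta_0$:
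\[
\liminf_{k\to\infty}\ \EE_{\theta_0}\frac1k\sum_{j=1}^k\big|\langle\Pi_j^{\theta_k}-\Pi_j^{\theta_0},\phi\rangle\big|^2>0 .
\]
\item[(iii)] At $\theta_0$, the signal-filter pair has more than one invariant probability measure.
\end{itemize}
\end{theorem}

\begin{proof}
Take $H$ and $\phi$ from Lemma \ref{regular}, with $A,K$ chosen below. Replace $\xi$ by $-\xi$, keeping the passive points and the margins. By \eqref{odds} and (S), this preserves their joint law under $\theta_0$. It leaves every $H(U_i)$ unchanged and reverses the sign of $\phi(U_j)$. Hence
\begin{equation}\label{zero}
\langle\Pi_j^{\theta_0},\phi\rangle=0\qquad\text{a.s.}
\end{equation}

Under $\theta_k$, the mean of $\xi_1$ is $k^{-1/2}\PP(\xi_1=1)$, and its variance has a positive limit. Put $V_j=\xi_j\sign(\xi_1+\dots+\xi_{j-1})$. By the Berry--Esseen theorem there is $c_0>0$ such that, for large $k$ and $k/2\le j\le k$,
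\[
\EE_{\theta_k}[\xi_jV_j]=\EE_{\theta_k}[\xi_1^2]\ \EE_{\theta_k}\sign(\xi_1+\dots+\xi_{j-1})\ge c_0 .
\]
The constant $c_0$ does not depend on $A$ or $K$. Choose them as in Theorem \ref{decode} with $\epsilon=c_0/8$, and with $e^{-K}\le c_0/4$. The variable $V_j$ is even in $\xi$. So some function $\hat V_j$ of $Y_1,\dots,Y_j$, bounded by $1$, equals $V_j$ with probability at least $1-\epsilon$ under $\theta_k$. Write $m_j=\langle\Pi_j^{\theta_k},\phi\rangle$. By \eqref{rare},
\[
\EE_{\theta_k}[m_j\hat V_j]=\EE_{\theta_k}[\chi_{0,j}\,\xi_j\hat V_j]\ge c_0-2\epsilon-e^{-K}\ge c_0/2 .
\]
Therefore $\EE_{\theta_k}\frac1k\sum_{j\le k}m_j^2\ge c_0^2/8$.

We finish with Le Cam's two-point argument. Let $X_1,\dots,X_k$ be any estimators. We may truncate them to $[-1,1]$. Let $\mathcal R_0$ and $\mathcal R_1$ be their risks in \eqref{minimax} under $\theta_0$ and $\theta_k$. By \eqref{zero}, $\mathcal R_0=\EE_{\theta_0}\frac1k\sum X_j^2$. Under $\theta_0$, the likelihood ratio of the two Poisson processes on $[0,k]$ has second moment $e^{\lambda_0}$. The Cauchy--Schwarz inequality now gives
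\[
\frac{c_0^2}8\le2\mathcal R_1+2\,\EE_{\theta_k}\frac1k\sum_{j=1}^kX_j^2
\le2\mathcal R_1+2e^{\lambda_0/2}\sqrt{\mathcal R_0}.
\]
This proves (i). The choice $X_j=m_j$ has $\mathcal R_1=0$, which proves (ii).

The pair has at least one invariant measure. If it had only one, Theorem \ref{plugin} would apply with the constant true parameter $\theta_0$ and the deterministic estimator $\theta_k$. That contradicts (ii), and (iii) follows.
\end{proof}

\section{Concluding remarks}

Suppose that the source satisfies \eqref{dioph}. Since $\cH_{1/6}\subset\cH_p$ for $p\le1/6$, Theorems \ref{stable}, \ref{plugin} and \ref{main} settle every exponent, including the critical one. Uniqueness of the invariant measure holds throughout $\cH_p$ if and only if $p>1/6$, and the same is true of the approximation property \eqref{approx}. The power $3$ in Theorem \ref{coupling} is also optimal. With a larger power, the proof of Theorem \ref{stable} would apply at $p=1/6$ and contradict Theorem \ref{main}(iii).

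The example depends on $\theta_0$ and uses the whole profile. We have not decided here what happens for a sensor $h(\langle u,\phi_0\rangle)$ with $h$ merely continuous, nor whether \eqref{dioph} can be removed from Theorem \ref{stable}.

\end{document}
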